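# Cross-Validation for Selecting a Modeling Procedure without Knowing the Splitting Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation (CV) is known to identify the best of several regression procedures, provided that the splitting ratio is tuned to unknown convergence rates and performance gaps. We remove this proviso from the general consistency theorem of Zhang and Yang (2015) by letting the data choose the ratio. For a fixed distribution with a square integrable response and bounded fits, one rule is consistent whenever some procedure is eventually the best, however small its advantage. No deterministic ratio has this property. When the distribution and the candidates change with the sample size, we determine how much separation is needed at an unknown ratio. The answer is a summability condition, sharp for all selection rules down to the constant in the exponent.

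**Key words:** Cross-validation, data splitting ratio, selection consistency, adaptation, lower bound, AIC, BIC

## 1 Introduction

Choosing among modeling procedures is a routine task in regression, and cross-validation is the usual tool for it. Its success depends on how the data are divided. With too large a training set, close competitors cannot be told apart. With too small a training set, they may be ranked in the wrong order. Can the data themselves locate a ratio between these two failures?

The existing theory says which ratios work once the problem is known. For linear models, Shao (1993) obtained consistency with a vanishing training fraction. Yang (2007) treated general procedures and found that the appropriate ratio depends on their convergence rates. Theorem 2 of Zhang and Yang (2015), hereafter ZY, extends this to high-dimensional problems in which the relative performance gap may vanish. The closest later result is that of Zhang, Ding and Yang (2023). They dispense with the sup-norm and exact-rate conditions, and let the best of a bounded number of candidates change with the sample size. Lei (2025) gives a refinement for $K$-fold CV. In all these results the ratio is deterministic and must satisfy conditions involving unknown quantities. Xu, Zheng and Yang (2026) recently stressed that this limits their use, since the analyst cannot tell whether the chosen ratio is suitable.

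Several ratios are examined together by Zhan and Yang (2022), and Krueger et al. (2015) test on growing subsamples to save computation. Lei (2020) combines CV with tests and obtains consistent variable selection by preferring the smallest model that survives, which requires an ordering by complexity. We know of no earlier consistency theorem for general procedures with a data-chosen ratio.

We study a rule that reduces the training size until a majority of the splits agree on a clear winner. There are three main results.

1. For a fixed distribution, the rule is consistent with no condition on rates, on the size of the gap, or on the ratio of $L_4$ to $L_2$ losses (Theorem 1).
2. In ZY's high-dimensional setting, it suffices that some unknown ratio separates the candidates and that the ranking is correct at the larger training sizes. The number of candidates may diverge, and the best one need only win with probability bounded above $1/2$ by a fixed margin (Theorem 2). CV with voting at a fixed ratio is the one-stage case.
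3. No selection rule can work with essentially less separation (Theorem 3).

The ingredients have precedents. Stopping at the first decisive scale is in the spirit of Lepski (1990), and iterated logarithms are familiar from adaptive testing (Spokoiny, 1996). Bousquet et al. (2021) vote over disjoint batches of a data-chosen size in order to learn a classifier. Our pairwise test draws on Catoni (2012), on the data-driven clipping of Wang et al. (2021) and Lee and Valiant (2022), and on Q.-M. Shao's (1997) treatment of self-normalized sums.

Section 2 defines the rule. Section 3 treats a fixed distribution, including the choice between AIC and BIC. Section 4 gives the general theorem, its converse and applications. Section 5 concludes, and the proofs are in the Appendix.

## 2 Cross validation with a data-driven splitting ratio

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where
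$$Y=\mu(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad EY^2<\infty .$$
The set $\Lambda$ contains $K\ge2$ procedures. From $m$ observations, procedure $\delta$ produces a fit $\hat\mu_{m,\delta}$ with loss $L_m(\delta)=\|\mu-\hat\mu_{m,\delta}\|_2^2$, assumed finite. Norms of functions are taken under the law of $X$.

Given splits with training size $n_t$ and validation size $n_v=n-n_t$, $CV_a$ selects the procedure with the smallest average validation error. $CV_v$ selects the one that most often has the smallest validation error. Ties are broken at random.

Our rule has $J$ stages, specified by integers
$$n>m_1>\dots>m_J\ge1,\qquad 1\le k_1<\dots<k_J,\qquad k_jm_j\le n .$$
A split at stage $j$ trains on $m_j$ observations and validates on the other $N_j=n-m_j$. A *round* consists of $k_j$ such splits with disjoint training sets. The collection $\mathcal S_j$ consists of any positive number of rounds, chosen independently of the data.

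For one split and two procedures $\delta,\delta'$, put
$$Z_i=\{Y_i-\hat\mu_{m_j,\delta'}(X_i)\}^2-\{Y_i-\hat\mu_{m_j,\delta}(X_i)\}^2 \tag{1}$$
on the validation set. Write $E_v$ for expectation given the training set, so that $E_vZ=L_{m_j}(\delta')-L_{m_j}(\delta)$.

Let $\psi(x)=\max\{-1,\min(x,1)\}$, and let $t_j>0$ be a threshold. Let $\rho\ge0$ be a *guard*, which is computed from the training set, is the same for both orders of the pair, and may be zero. We say that $\delta$ *beats* $\delta'$ if, for some $u>0$,
$$\sum_i\psi(uZ_i)^2+u^2\rho^2\ \le\ t_j^2\ <\ \sum_i\psi(uZ_i). \tag{2}$$
Without clipping, this would be the self-normalized test $\sum Z_i>t_j(\sum Z_i^2+\rho^2)^{1/2}$. Two procedures cannot beat each other (see the Appendix).

**The rule.** At a stage $j<J$, a split votes for a procedure that beats all the others, and abstains if there is none. Stop at the first stage where one procedure receives the votes of more than half of $\mathcal S_j$, and select that procedure. If this never happens, apply $CV_v$ to $\mathcal S_J$. Denote the result by $\hat\delta$.

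For $J=1$ and $k_1=1$, this is $CV_v$ with an arbitrary collection of splits. Our default is the *dyadic design*
$$k_j=2^{j-1}k_1,\qquad m_j=\lfloor n/k_j\rfloor,\qquad t_j^2=\lambda_n+c\log j, \tag{3}$$
with $k_1\ge2$ and a constant $c>2$, continued until $m_J=1$.

## 3 One rule for all fixed regression problems

In this section the distribution and the procedures do not depend on $n$.

**Condition E.** There are constants $\alpha\ge2$ and $C$ with the following property. For each pair of procedures, a finite number $U$ can be computed from the training set such that $(E_v|Z|^\alpha)^{1/\alpha}\le CU$. The constant $C$ need not be known.

Nothing is asked about the growth of $U$. If every fit is a bounded function and $E|Y|^\alpha<\infty$, the condition holds with
$$U=\sup_x|\hat\mu_{m,\delta}^2-\hat\mu_{m,\delta'}^2|+2\sup_x|\hat\mu_{m,\delta}-\hat\mu_{m,\delta'}|,$$
because $|Z|\le U(1+|Y|)$. Under Condition E we use the guard
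$$\rho=U\,t_j\,N_j^{1/\alpha}. \tag{4}$$

**THEOREM 1** *Assume Condition E. Use (3) and (4) with $\lambda_n\to\infty$, $\lambda_n=o(\sqrt n)$ and $k_1=o(n)$. For $\delta^*\in\Lambda$, let*
$$\pi=\liminf_{m\to\infty}P\{L_m(\delta^*)<L_m(\delta)\text{ for all }\delta\ne\delta^*\}.$$

*(a) If $\pi=1$, then with probability tending to one, $\hat\delta=\delta^*$ and $L_n(\hat\delta)=\min_\delta L_n(\delta)$.*

*(b) If $\pi>1/2$ and $k_1\to\infty$, then $P(\hat\delta=\delta^*)\to1$. If also $\min(k_1,\lambda_n)/\log n\to\infty$, then almost surely $\hat\delta=\delta^*$ for all large $n$.*

**Remarks:**

1. ZY's conditions imply $\pi=1$. Their gap sequence, convergence rates, norm ratio and three requirements on the splitting ratio do not appear here. Condition E takes the place of their variance and sup-norm conditions.
2. Part (b) covers competitors that each win with non-vanishing probability. ZY's notion of a better procedure excludes this case.

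Neither the data-driven ratio nor Condition E can simply be omitted.

**PROPOSITION 3.1** *(a) There is a pair of procedures with bounded fits for which the following holds. For every deterministic sequence $n_t$ and all data-independent collections of splits, there is a distribution with bounded $\mu$, normal errors and $\pi=1$, under which $CV_v$ and $CV_a$ select $\delta^*$ with probability tending to $1/2$ along a subsequence.*

*(b) There is a pair of procedures, one with unbounded fits, for which no selection rule is consistent under every distribution that has finite losses and $\pi=1$ for one of the two.*

We now apply Theorem 1 to the setting of ZY's Section 3. Let $X$ be uniform on $[0,1]$, let $\sigma^2=E\varepsilon^2>0$, and let $(\varphi_l)_{l\ge0}$ be the trigonometric basis. The fit of order $r\ge1$ is $\sum_{l\le r}\hat\theta_l\varphi_l$, where $\hat\theta_l=m^{-1}\sum_iY_i\varphi_l(X_i)$. AIC and BIC minimize the residual sum of squares plus $2\sigma^2(r+1)$ and $\sigma^2(r+1)\log m$, respectively. As in ZY, the AIC order is raised by one when the two agree.

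We retain ZY's Assumption 1, which has two parts. If $\mu$ has a finite expansion, BIC finds the smallest correct order with probability tending to one. Otherwise, the ratio of the AIC loss to the smallest loss over all orders tends to one in probability, while the ratio for BIC exceeds a constant greater than one with probability tending to one.

**COROLLARY 3.1** *Under this assumption, the rule of Theorem 1 with $\alpha=2$ selects BIC in the finite case and AIC in the infinite case, with probability tending to one. In both cases, the ratio of $L_n(\hat\delta)$ to the smallest loss over all orders tends to one in probability.*

ZY also require fourth moments of the errors, a bounded and differentiable $\mu$, and control of the $L_4$ and $L_\infty$ approximation errors. Here $EY^2<\infty$ replaces all of these.

## 4 Adapting to the splitting ratio in high dimensional regression

The distribution, the set $\Lambda$ and its best member $\delta^*$ may now depend on $n$. The ranking may then be wrong at small training sizes, so it matters how soon the rule stops.

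### 4.1 A general theorem

At stage $j$, let $Z$ be the difference (1) with $E_vZ=L_{m_j}(\delta)-L_{m_j}(\delta^*)$. Put $B^2=N_jE_vZ^2+\rho^2$, with $\rho=0$ at stage $J$. Define
$$\Gamma_j=\min_{\delta\ne\delta^*}\frac{N_jE_vZ}{B},\qquad 
\ell_j=\max_{\delta\ne\delta^*}\frac{N_j}{B^2}E_v\Big[Z^2\min\Big(1,\frac{t_j|Z|}{B}\Big)\Big],$$
the latter for $j<J$. The two ratios are read as $(0,0)$ if $B=0$, and as $(0,1)$ if $B=\infty$.

Both quantities are functions of the training set. The *separation* $\Gamma_j$ is the standardized lead of $\delta^*$, and $\ell_j$ is a Lindeberg ratio.

Fix $0<\eta<1$ and set $\ell_\eta=e^{-10/\eta}/16$. Put
$$s_j=(1+\eta)t_j+3\sqrt{\log K}\quad(j<J),$$
and let $s_J>0$ be arbitrary. The conditions concern a nonrandom stage $j^*$, which the rule does not know.

- **Condition A.** $P(\ell_j>\ell_\eta)\le\epsilon_n'$ for every $j\le\min(j^*,J-1)$.
- **Condition B.** $P(\Gamma_j<0)\le\epsilon_n''$ for every $j<j^*$.
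- **Condition C.** $P(\Gamma_{j^*}<s_{j^*})\le\epsilon_n''$.

Write $\epsilon_n=\epsilon_n'+\epsilon_n''$, which we may take to be positive.

**THEOREM 2** *Assume Conditions A–C. For $\epsilon_n<q<1/2$, let $d=q\log\frac q{\epsilon_n}+(1-q)\log\frac{1-q}{1-\epsilon_n}$. Then, for any number of rounds,*
$$P(\hat\delta\ne\delta^*)\le\frac{e^{-k_1d}}{1-e^{-d}}+\frac2{1-2q}\Big\{3K\sum_{j<J}e^{-(1-\eta)t_j^2/2}+r_n\Big\}, \tag{5}$$
*where $r_n=\exp(-\eta^2t_{j^*}^2/25)$ if $j^*<J$, and $r_n=K/s_J^2$ if $j^*=J$. Hence the rule is consistent if*

*i. $\epsilon_n\to0$, or else $\limsup\epsilon_n<1/2$ and $k_1\to\infty$;*

*ii. $K\sum_{j<J}\exp\{-(1-\eta)t_j^2/2\}\to0$;*

*iii. $K/s_J^2\to0$ along those $n$ for which $j^*=J$.*

*If, in addition, $\delta^*$ minimizes $L_n$ with probability tending to one, then so does $\hat\delta$.*

**Remarks:**

1. Condition B asks only that $\delta^*$ be no worse than its competitors at the larger training sizes. A ranking that persists over a range of training sizes is also assumed by Zhang, Ding and Yang (2023). Nothing is assumed below $m_{j^*}$.
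2. The conditions are marginal in $j$, and no rate is needed for $\epsilon_n$, even when $J\to\infty$. Voting over disjoint training sets makes this possible.
3. Suppose Condition E holds uniformly in $n$, the guard is (4), and $\min_jt_j\to\infty$. Then Condition A is automatic (Lemma 2). The guard is asymptotically free when $Ut_j/(E_vZ^2)^{1/2}=o(N_j^{1/2-1/\alpha})$.
4. In (3), take $\lambda_n=c\log K+\omega_n$ with any $\omega_n\to\infty$. Then ii holds for small $\eta$. The number of candidates thus enters the squared separation only through $\log K$, although no exponential moments are assumed.

### 4.2 A comparison of known and unknown splitting ratios

First take $J=1$, so that Conditions A and B are void and $\Gamma_1\to\infty$ in probability suffices for bounded $K$. Write $f_\delta=\hat\mu_{n_t,\delta}-\mu$.

ZY assume that $E(\varepsilon^2|X)\le\bar\sigma^2$, $\|f_\delta\|_\infty=O_p(A)$ and $\|f_\delta\|_4/\|f_\delta\|_2=O_p(D)$. Each competitor has $\|f_\delta\|_2$ of order at least $a$, and a relative loss gap of order at least $\xi^2$. Since
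$$E_vZ^2\le4\bar\sigma^2\|f_\delta-f_{\delta^*}\|_2^2+\|f_\delta^2-f_{\delta^*}^2\|_2^2, \tag{6}$$
these assumptions give
$$\Gamma_1^{-2}=O_p\Big(\frac{1+\min(A^2,D^4a^2)}{n_v\xi^4a^2}\Big).$$
The bound with $D$ recovers the unweighted conditions of Zhang, Ding and Yang (2023). The bound with $A$ gives the requirement $\sqrt{n_v}\,\xi^2a/(1+A)\to\infty$. We claim no novelty for this one-stage case.

ZY state the last requirement with $\xi$ in place of $\xi^2$. That version follows from (6) when $\|f_\delta-f_{\delta^*}\|_2^2=O_p(E_vZ)$, but it fails in general. Take $\mu=0$, normal errors, and the constant fits $a_m$ and $-a_m(1+\xi_m^2)$, where $a_m=m^{-1/4}$ and $\xi_m=m^{-1/6}$. A single half split meets all their requirements. Yet it selects the better fit only when the validation mean exceeds $-a_{n_t}\xi_{n_t}^2/2$, which has probability tending to $1/2$.

When the suitable ratio is unknown, divergence of the separation is no longer enough. Fix the stages and a *profile* $s=(s_1,\dots,s_J)$ of positive numbers depending on $n$. Let $\mathcal C_n(s)$ consist of all problems, each a distribution and two procedures, such that almost surely and with $\rho=0$:

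- one procedure $\delta^*$ has the strictly smaller loss at every sample size $m\le n$;
- $E_v|Z|^3\le27(E_vZ^2)^{3/2}<\infty$ at every stage;
- $\Gamma_j\ge s_j$ at some nonrandom stage $j$.

**DEFINITION 1** *The profile $s$ is attainable if some selection rule has maximal error probability over $\mathcal C_n(s)$ tending to zero. The rule may be randomized, and may use the data and complete knowledge of the two procedures.*

**THEOREM 3** *Suppose $\limsup m_1/n<1$.*

*(a) If $\sum_je^{-(1-\eta)s_j^2/2}\to0$ for some $\eta\in(0,1)$, then $s$ is attained by the rule of Section 2 with suitable thresholds.*

*(b) If $s$ is attainable, then $\sum_je^{-(1+\eta)s_j^2/2}\to0$ for every $\eta>0$.*

For one ratio, both conditions reduce to $s_1\to\infty$. In the dyadic design with $k_1=2$, consider $s_j^2=\lambda_n+c\log j$ with $\lambda_n\to\infty$. This profile is attainable for $c>2$. It is unattainable for $0\le c<2$ when $\lambda_n=o(\log\log n)$. Since $j$ is about $\log_2(n/m_j)$, the critical addition to the squared separation is $2\log\log(n/m_j)$. This addition stays bounded at any fixed training fraction.

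### 4.3 Applications

#### 4.3.1 Linear procedures under a Gaussian design

Let $(X,Y)$ be jointly normal, of any dimension and covariance, and let all fits be affine in $x$. This includes LASSO, SCAD, MCP and stepwise regression with any data-driven tuning. It is the setting of ZY's simulations, where sup-norm errors are infinite.

A polynomial $Z$ of degree at most two in normal variables satisfies $E|Z|^3\le8(EZ^2)^{3/2}$, by hypercontractivity (Janson, 1997, Chapter 5). Hence $\ell_j\le8t_j/\sqrt{N_j}$ with $\rho=0$. In (3), Condition A therefore holds whenever $\lambda_n=o(n)$. This allows $\log K=o(n)$, and only ranking and separation remain to be assumed.

#### 4.3.2 Two problems that need opposite ratios

Let $X\sim N(0,I_p)$ and $Y=\beta^TX+\varepsilon$, with independent standard normal errors. Procedure $\delta_0$ predicts zero, and $\delta_1$ uses $\hat\beta=m^{-1}\sum Y_iX_i$. By the Cauchy–Schwarz inequality,
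$$E_vZ^2\le3\|\hat\beta\|^2(4+\|2\beta-\hat\beta\|^2). \tag{7}$$

*Problem I: $p=1$ and $\beta=0$.* Here $\delta_0$ is better at every sample size. A single split selects $\delta_1$ with conditional probability $\Phi\{-|\hat\beta|(\sum X_i^2)^{1/2}/2\}$, where the sum is over the validation set. Consistency therefore requires $n_t=o(n)$.

*Problem II: $p=\lceil\sqrt n\rceil$ and $\|\beta\|^2=4p/n$.* The noise part of $\hat\beta-\beta$ has squared norm $\chi_m^2\chi_p^2/m^2$, with independent factors. The design part has mean square $(p+1)\|\beta\|^2/m=o(p/m)$. Thus
$$L_m(\delta_1)=(p/m)\{\chi_m^2/m+o_p(1)\},$$
and $\delta_1$ is better by a factor of four at $m=n$. If $n_t=o(n)$, however, (7) gives a diverging separation in favor of $\delta_0$. Then $CV_v$ errs with probability tending to one.

No hold-out ratio handles both problems. Our rule handles both with $k_1=2$, $\lambda_n=\log n$ and $\rho=0$, for which $s_j^2=O(\log n)$ when $j<J$. Indeed, by (7), $\Gamma_j^2$ is at least of order $\sqrt n$ in probability when $m_j\asymp\sqrt n$ in Problem I, and when $j=1$ in Problem II.

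## 5 Concluding remarks

Consistent selection by CV does not require advance knowledge of a suitable splitting ratio. For a fixed distribution satisfying Condition E, an eventual winner is enough. For changing distributions, Theorem 3 gives the cost of not knowing the ratio.

Some limits should be kept in mind. Condition B is an assumption that the rule does not verify. Theorem 3 covers neither the boundary between its two conditions nor training fractions tending to one. We have not addressed ZY's conjecture on $CV_a$ with unboundedly many splits. Finally, constants such as $\ell_\eta$ are not optimized, and we have made no numerical study.

## Appendix: Proofs

We condition on the collections of splits throughout. Theorem 1 is deduced from Theorem 2, whose proof does not use it.

First we check that two procedures cannot beat each other. Suppose (2) holds for $Z$ at $u$ and for $-Z$ at $u'$. By symmetry we may take $u'\le u$. At most $t_j^2$ indices have $|uZ_i|>1$, so the remaining $Z_i$ have a positive sum. Hence $\sum\psi(u'Z_i)>-t_j^2$, a contradiction.

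**LEMMA 1** *Let $Z_1,\dots,Z_N$ be i.i.d., $t>0$, $\rho\ge0$ and $B^2=NEZ^2+\rho^2\in(0,\infty)$. Put $\Gamma=NEZ/B$, and suppose*
$$\ell=NB^{-2}E[Z^2\min(1,t|Z|/B)]\le\ell_\eta .$$
*Let $\mathcal W$ be the event that (2), with threshold $t$, holds for some $u>0$.*

*(a) If $\Gamma\le0$, then $P(\mathcal W)\le3e^{-(1-\eta)t^2/2}$.*

*(b) If $\Gamma\ge(1+\eta)t+3w$ with $w\ge0$, then $P(\mathcal W^c)\le2e^{-t^2}+e^{-w^2-\eta^2t^2/25}$.*

**Proof.** Put $\gamma=\eta/5$, $x_i=tZ_i/B$, $\bar\rho=t\rho/B$ and $h(x)=\min(x^2,|x|^3)$. Then
$$NEx=t\Gamma,\qquad NEx^2+\bar\rho^2=t^2,\qquad NEh(x)=\ell t^2 .$$
Also $16e^{2/\gamma}\ell\le1$ and $2\ell\le\gamma$. Define
$$S(u)=\sum\psi(ux_i),\qquad Q(u)=\sum\psi(ux_i)^2+u^2\bar\rho^2 .$$
After rescaling $u$, $\mathcal W$ is the event that $Q(u)\le t^2<S(u)$ for some $u>0$.

Fix $0<u\le2$ and let $y=\psi(ux)^2$. Then $0\le u^2x^2-y\le8h(x)$ and $y^2\le8h(x)$. For real $\theta$,
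$$e^{\theta y}\le1+\theta y+e^{|\theta|}y^2\le1+\theta u^2x^2+16e^{|\theta|}h(x).$$
Taking $\theta=\pm2/\gamma$ gives $Ee^{\theta\{Q(u)-u^2t^2\}}\le e^{t^2}$. Therefore, for either sign,
$$P[\pm\{Q(u)-u^2t^2\}\ge\gamma t^2]\le e^{-t^2}. \tag{8}$$
Let $T=\#\{i:|x_i|>1/2\}$. Since $P(|x|>1/2)\le8Eh(x)$, we have $Ee^{2T/\gamma}\le e^{t^2}$. Hence
$$P(T\ge\gamma t^2)\le e^{-t^2}. \tag{9}$$

(a) By (8) and (9), outside an event of probability at most $2e^{-t^2}$ we have $Q(1+\gamma)>t^2$ and $T<\gamma t^2$. Since $Q$ is nondecreasing, any $u$ witnessing $\mathcal W$ then satisfies $u<1+\gamma$.

For $u\le2$, the difference $\psi(ux)-u\psi(x)$ vanishes when $|x|\le1/2$, and is at most one otherwise. So $S(u)\le uS(1)+T$, and $\mathcal W$ forces
$$S(1)>\frac{1-\gamma}{1+\gamma}t^2\ge(1-2\gamma)t^2 .$$
The inequality $e^{\psi(x)}\le1+x+x^2/2+h(x)$ and $Ex\le0$ give $Ee^{S(1)}\le e^{t^2/2+\ell t^2}$. The last event therefore has probability at most
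$$e^{-(1-4\gamma-2\ell)t^2/2}\le e^{-(1-\eta)t^2/2}.$$

(b) Take $u=1-\gamma$. By (8), $P\{Q(u)>t^2\}\le e^{-t^2}$. For $0<\theta\le1$ we have
$$e^{-\theta\psi(ux)}\le1-\theta\psi(ux)+\theta^2x^2,\qquad \psi(ux)\ge ux-h(x).$$
Consequently,
$$P\{S(u)\le t^2\}\le e^{-\theta tb+\theta^2t^2},\qquad b=u\Gamma-(1+\ell)t\ge2\gamma t+2w .$$
With $\theta=\min\{1,b/(2t)\}$, this is at most $\max(e^{-t^2},e^{-b^2/4})$. Finally, $b^2/4\ge w^2+\gamma^2t^2$. ∎

**LEMMA 2** *Under Condition E and (4), $\ell_j\le(1+C^\alpha)t_j^{-2/(\alpha-1)}$.*

**Proof.** The case $U=0$ is trivial. Otherwise drop the index $j$, and split the expectation at $|Z|=\tau=\kappa UN^{1/\alpha}$. The part with $|Z|\le\tau$ contributes at most $t\tau/\rho=\kappa$. The rest contributes at most
$$N(CU)^\alpha\tau^{2-\alpha}/\rho^2=C^\alpha\kappa^{2-\alpha}/t^2 .$$
Take $\kappa=t^{-2/(\alpha-1)}$. ∎

**Proof of Theorem 1 and Corollary 3.1:**

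Choose $\eta$ with $(1-\eta)c>2$. The sum in (5) is then $O(e^{-(1-\eta)\lambda_n/2})$. By Lemma 2, Condition A holds with $\epsilon_n'=0$ for large $n$.

Let $\pi_m$ be the probability in the definition of $\pi$. Put $\bar t=\max_jt_j$, so that $\bar t^2=o(\sqrt n)$. For a training set of size $m$, let $G_{m,n}$ be the event that, for every $\delta\ne\delta^*$ and the corresponding $U$,
$$\sqrt{n-m}\,\{L_m(\delta)-L_m(\delta^*)\}>U(C+\bar t)(2\bar t+3\sqrt{\log K}).$$
Since $B\le\sqrt{N_j}\,U(C+\bar t)$, the event $G_{m_j,n}$ implies $\Gamma_j\ge s_j$ for $j<J$.

For each fixed $m$, $P(G_{m,n})\to\pi_m$. As $m_1\to\infty$, we can choose integers $M_n\to\infty$, with $2\le M_n\le m_1$, growing so slowly that
$$\max_{m<2M_n}|P(G_{m,n})-\pi_m|\to0 .$$
Let $j^*$ be the last stage with $m_j\ge M_n$. Since $m_{j+1}=\lfloor m_j/2\rfloor$ and $m_J=1$, we have $j^*<J$ and $m_{j^*}<2M_n$. Conditions B and C thus hold with
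$$\epsilon_n''=1-\inf_{m\ge M_n}\pi_m+o(1)\to1-\pi .$$

Theorem 2 now gives both statements in probability. If $\min(k_1,\lambda_n)/\log n\to\infty$, then (5) with a fixed $q\in(1-\pi,1/2)$ is summable in $n$. The Borel–Cantelli lemma gives the almost sure statement.

For the corollary, trigonometric polynomials are bounded, so Condition E holds with $\alpha=2$. In the infinite case, the assumption directly gives $\pi=1$ for AIC, together with its efficiency.

In the finite case, let $r^*$ be the smallest correct order. Adding the two optimality inequalities shows that the unmodified AIC order is at least the BIC order when $\log m>2$. So, with probability tending to one, BIC has order $r^*$ and the modified AIC has a larger order.

Every larger order increases the loss by at least $\hat\theta_{r^*+1}^2$. This is positive with probability tending to one, by the central limit theorem and $EY^2\varphi_{r^*+1}^2(X)>0$. Hence $\pi=1$ for BIC. Smaller orders have a fixed positive bias, so $r^*$ also minimizes the loss over all orders with probability tending to one. ∎

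**Proof of Proposition 3.1:**

(a) Let $X=(X^1,X^2,\dots)$ have independent symmetric $\pm1$ coordinates. Let $Y=\sum_r\theta_rX^r+\varepsilon$ with independent $N(0,1)$ errors. Define
$$\hat\mu_{m,\pm}(x)=\sum_{r<\sqrt m}\hat\theta_rx^r\pm\frac{x^m}{\sqrt m},\qquad\hat\theta_r=\frac1m\sum_iY_iX_i^r,$$
where superscripts denote coordinates. Then $L_m(\delta_-)-L_m(\delta_+)=4\theta_m/\sqrt m$.

Choose a subsequence along which $n_t$ is either constant or strictly increasing. In the first case set $\theta_{n_t}=0$. In the second, set $\theta_{n_t}=2^{-n_t}/n$ for each $n$ in the subsequence. Set all other $\theta_r=2^{-r}$. Then $|\mu|\le1$, and $\delta_+$ is strictly better for all large $m$.

If $\theta_{n_t}$ were zero, changing the sign of coordinate $n_t$ in all observations would preserve the law of the data. It would also exchange the two validation errors on every split. Each procedure would then be selected with probability $1/2$. The Kullback–Leibler divergence of the actual law from that law is $n\theta_{n_t}^2/2$, which tends to zero along the subsequence.

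(b) We use a diagonal argument of the kind studied by Dembo and Peres (1994). Let $X$ take nonnegative integer values, and let $Y\sim N(0,1)$ be independent of $X$. The fits are
$$\hat\mu_{m,1}=1/m,\qquad\hat\mu_{m,2}(x)=2^x1\{x\ge m\}.$$
Suppose a rule is consistent as stated. Starting from $x_0=1$ and $x_1=2$, we construct integers $x_{i+1}\ge2x_i$. Put $p_i=2x_{i-1}^{-2}4^{-x_i}$. For $i\le\infty$, let $P_i$ give $X$ mass $p_l$ at $x_l$ for $1\le l\le i$, and the remaining mass at zero.

Under $P_i$ with $i$ finite, $\delta_2$ has zero loss for $m>x_i$. So the rule selects $\delta_2$ with probability at least $3/4$ at some sample size $n_i\ge i$. Now choose $x_{i+1}$ so large that $3n_i4^{-x_{i+1}}\le1/4$.

The total variation distance between $P_i^{n_i}$ and $P_\infty^{n_i}$ is at most $n_i\sum_{l>i}p_l\le1/4$. Under $P_\infty$, the rule therefore selects $\delta_2$ with probability at least $1/2$ at every $n_i$. But for $x_{i-1}<m\le x_i$,
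$$L_m(\delta_1)=m^{-2}<\sum_{l\ge i}2x_{l-1}^{-2}=L_m(\delta_2)<\infty .$$
This contradicts consistency under $P_\infty$. ∎

**Proof of Theorem 2:**

At a stage $j<j^*$, call a training set *good* if $\Gamma_j\ge0$ and $\ell_j\le\ell_\eta$. Say that a split *fails* if it votes for a competitor. A failure requires some competitor to beat $\delta^*$, and a competitor with $B=0$ almost surely cannot. Applying Lemma 1(a) to $-Z$, the conditional failure probability given a good training set is at most
$$f_j=3Ke^{-(1-\eta)t_j^2/2}.$$

At stage $j^*$, call a training set good if $\Gamma_{j^*}\ge s_{j^*}$ and, when $j^*<J$, also $\ell_{j^*}\le\ell_\eta$. Here a split fails unless it votes for $\delta^*$ alone.

If $j^*<J$, Lemma 1(b) with $w=\sqrt{\log K}$ and a union bound show that the conditional failure probability is at most
$$f_{j^*}=2Ke^{-t_{j^*}^2}+r_n .$$
If $j^*=J$, Chebyshev's inequality gives $P(\sum Z_i\le0)\le s_J^{-2}$ for each competitor, conditionally on a good training set. In that case take $f_{j^*}=r_n$.

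If $\hat\delta\ne\delta^*$, then at least half of the splits fail at some stage $j\le j^*$. Let $F_j$ be the fraction of splits whose training set is not good. Let $F_j'$ be the fraction that have a good training set and still fail. Then
$$P(\hat\delta\ne\delta^*)\le\sum_{j\le j^*}\{P(F_j\ge q)+P(F_j'\ge1/2-q)\}.$$
Markov's inequality bounds the second probability by $f_j/(1/2-q)$, whatever the dependence among the validation sets.

For the first probability, note that within a round the $k_j$ training sets are independent. Each is not good with probability at most $\epsilon_n$. Since $F_j$ is an average over rounds, Jensen's inequality, used as in Hoeffding (1963, Section 5), gives
$$Ee^{\theta k_jF_j}\le(1-\epsilon_n+\epsilon_ne^\theta)^{k_j}\qquad(\theta>0).$$
Optimizing the Chernoff bound yields $P(F_j\ge q)\le e^{-k_jd}$. The $k_j$ are distinct integers, so
$$\sum_je^{-k_jd}\le\frac{e^{-k_1d}}{1-e^{-d}}.$$
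This proves (5).

Under i, fix $q$ with $\limsup\epsilon_n<q<1/2$. Either $d\to\infty$, or $d$ stays away from zero and $k_1\to\infty$. So the first term of (5) vanishes. Requirement ii forces $\min_jt_j\to\infty$, and together with iii it makes the other terms vanish. The final assertion follows at once. ∎

**Proof of Theorem 3:**

(a) Choose $\eta'\in(0,1/2)$ with $(1-\eta')/(1+2\eta')^2\ge1-\eta$. Take $\rho=0$ and
$$t_j=\min\{s_j/(1+2\eta'),\,2\sqrt{\log n}\}.$$
Since $J\le n$,
$$\sum_je^{-(1-\eta')t_j^2/2}\le\sum_je^{-(1-\eta)s_j^2/2}+n^{2\eta'-1}\to0 .$$
In particular $\min_jt_j\to\infty$. So $s_J\to\infty$, and $s_j\ge(1+\eta')t_j+3\sqrt{\log2}$ for all $j$ when $n$ is large. Also $\ell_j\le27t_j/\sqrt{N_j}\to0$ uniformly. Theorem 2 with $\eta'$ now applies uniformly over $\mathcal C_n(s)$.

(b) Suppose $\sum_je^{-(1+\eta)s_j^2/2}$ stays away from zero along a subsequence, and work along that subsequence. Stages with $s_j^2>4\log n$ contribute at most $1/n$ to the sum, and we discard them. Choose $\gamma>0$ with $(1+\gamma)^3<1+\eta$, and put
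$$b_j=(1+\gamma)s_j\sqrt{n/N_j}=O(\sqrt{\log n}).$$

*Construction.* Let $X$ have $n$ independent symmetric $\pm1$ coordinates, and let $Y=\theta^TX+\varepsilon$ with independent $N(0,1)$ errors. Take $\hat\mu_{m,\pm}(x)=\pm x^m/\sqrt m$, where $x^m$ is the $m$th coordinate. With $e_m$ the $m$th unit vector, consider
$$\theta=\pm\big(b_jn^{-1/2}e_{m_j}+n^{-2}(1,\dots,1)^T\big).$$

The procedure with the matching sign is strictly better at every $m\le n$. For large $n$ we have $|\mu|\le1$, so $E|Y|^3\le27$, while $EY^2\ge1$. As $|Z|=4|Y|/\sqrt m$, the moment requirement holds. Furthermore,
$$\Gamma_j=\frac{\sqrt{N_j}\,|\theta_{m_j}|}{(1+\|\theta\|^2)^{1/2}}\ge s_j$$
for large $n$, uniformly in $j$. All these problems therefore belong to $\mathcal C_n(s)$.

Deleting the term $n^{-2}(1,\dots,1)^T$ changes the law of the sample by Kullback–Leibler divergence $n^{-2}/2$. It thus suffices to show that the sign cannot be recovered under the resulting laws $Q_j^\pm$.

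Let $Q_0$ correspond to $\theta=0$, and put $W_j=n^{-1/2}\sum_iY_iX_i^{m_j}$. Then $W_j\sim N(\pm b_j,1)$ under $Q_j^\pm$, and
$$R_j=dQ_j^+/dQ_0=\exp(b_jW_j-b_j^2/2).$$

*Bounded separation.* Suppose $\min_js_j$ is bounded along a further subsequence. For the minimizing $j$, every test of $Q_j^+$ against $Q_j^-$ has maximal error at least $\Phi(-b_j)$. This stays away from zero.

*Diverging separation.* Otherwise $\min_js_j\to\infty$. Because $m_j\le n/j$, we have $n/N_j\le1+\gamma$ beyond a fixed number of initial stages. Those stages contribute $o(1)$ to the sum, and we discard them too.

We now use the truncated second moment method (Ingster, 1997). Fix $M>0$ and put
$$V_j=e^{b_j^2/2+Mb_j},\qquad H=\sum_jV_j^{-1},\qquad w_j=(HV_j)^{-1}.$$
Since $b_j^2\le(1+\gamma)^3s_j^2$, the ratio $V_j^{-1}/e^{-(1+\eta)s_j^2/2}$ diverges uniformly in $j$. Hence $H\to\infty$. Let
$$R=\sum_jw_jR_j,\qquad\tilde R=\sum_jw_jR_j1\{W_j\le b_j+M\}.$$
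Then $E_0R=1$ and $E_0\tilde R=\Phi(M)$. Each truncated $R_j$ is at most $V_j$. For $j\ne l$,
$$E_0R_jR_l=\cosh(b_jb_l/n)^n\le e^{b_j^2b_l^2/(2n)}=1+o(1),$$
uniformly in $j$ and $l$. Therefore
$$E_0\tilde R^2\le\sum_jw_j^2V_j+1+o(1)=H^{-1}+1+o(1).$$
It follows that
$$E_0|R-1|\le1-\Phi(M)+\sqrt{2\{1-\Phi(M)\}}+o(1).$$

By symmetry, the same bound holds for the negative sign. For large $M$, the mixtures $\sum w_jQ_j^+$ and $\sum w_jQ_j^-$ are thus both arbitrarily close to $Q_0$ in total variation. Every rule has maximal error at least $1/2-o(1)$ along the subsequence, so $s$ is not attainable. ∎
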